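# Optimal Scaled Codebook Quantization in $O(N+\mathrm{poly}(K))$ Expected Time for I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the least-squares quantization of $N$ sorted scalars by a rescaled codebook with $K$ entries. Idelbayev et al. solved this problem exactly in $O(NK\log K)$ time, and later work brought the cost down to $O(NK)$, the number of candidate solutions. We give a deterministic algorithm that is exact on every input. When the datapoints are i.i.d., its expected runtime is $O(N)+\tilde O(K^{5/2}\sqrt N)$, for every codebook and every distribution. The leading term therefore no longer depends on $K$. For floating-point codebooks with $M$ mantissa values and $K\le N$, we obtain $O(NM\log^2K)$ time on arbitrary data, which is $O(N\log^2K)$ for powers of two. Finally, we show that achieving the first bound on all inputs would give a truly subquadratic algorithm for Orthogonal Vectors.

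## 1. Introduction

Neural networks are routinely compressed by replacing each weight or activation with an entry of a small codebook, multiplied by a shared scale. A tensor may hold millions of values, so the cost of choosing this scale matters. Given datapoints $w_1\le\dots\le w_N$ and a codebook $\mathcal C=\{c_1<\dots<c_K\}$ with $K\ge2$, the problem is

$$\min_{\alpha>0,\ \hat{\mathbf c}\in\mathcal C^N}\ \sum_{n=1}^N(w_n-\alpha\hat c_n)^2. \tag{1}$$

Ternary, INT8, powers-of-two and floating-point quantization are special cases.

As $\alpha$ varies, the best assignment changes up to $N(K-1)$ times. Idelbayev et al. [1] visit all these changes with a heap, in $O(NK\log K)$ time. Later algorithms remove the logarithm, but their guarantees still charge for every change (sec. 2). We show when most of the changes can be skipped.

- **Any codebook, i.i.d. data (Theorem 4.1).** The expected runtime is $O(N)+\tilde O(K^{5/2}\sqrt N)$. The distribution is unknown and may have atoms or infinite moments. For any fixed $\delta>0$, this bound beats $NK$ by a power of $K$ when $N\ge K^{3+\delta}$, and it is $O(N)$ when $N\ge K^{5+\delta}$. For the uniform integer codebooks, these exponents drop to $2+\delta$ and $4+\delta$.
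- **Floating-point codebooks, any data (Theorem 4.2).** With $M$ mantissa values and $K\le N$, the worst-case runtime is $O(NM\log^2K)$.
- **Any codebook, any data (Theorem 5.1).** Here we do not improve the worst-case bound. We prove that a polynomial improvement would refute the Orthogonal Vectors hypothesis.

As in [1], the data arrive sorted, and arithmetic and comparisons of reals have unit cost. We do not use the floor function. The notation $\tilde O$ hides a fixed power of $\log(NK)$.

## 2. Related work

### 2.1. Exact algorithms

Sweeps over the scale appear in noncoherent detection [2], in the algorithm of [1] for general codebooks, in vector search [3], and for more general quadratic losses [4].

The closest work is that of Wei et al. [5]. They show that, given a floor operation, it suffices to bucket the changes instead of sorting them, an idea also used in lattice decoding [6]. This takes $O(NK)$ time for symmetric uniform grids, with an additional spacing-dependent term for other codebooks. Their encoder also prunes ranges of scales, with large empirical gains. Their $\Omega(N\log N)$ lower bound concerns unsorted data, so it does not apply here.

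Ordering the changes is a multiplicative form of sorting $X+Y$, for which faster algorithms have recently appeared [7, 8]. Any method that lists all the changes, however, needs order $NK$ time.

### 2.2. Tools used in this paper

Sec. 3.1 restates known facts from [1, 5]. Branch and bound with a monotonicity test is standard, and our pivot rule comes from selection in $X+Y$ [9]. Our main contribution is the distribution-free analysis, which combines the Kolmogorov–Rogozin inequality [10] with a covering property of codebooks (Lemma 3.3). Sec. 4.1 uses a standard segment tree, together with sums and maxima of convex functions as in parametric optimization [11].

Sec. 5 passes through least-squares matching under translation [12]. A reduction from Orthogonal Vectors is known for the related Earth Mover's Distance under translation [13].

## 3. Characterization of the optimum

### 3.1. Locally optimal scale and assignments

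For an assignment $\hat{\mathbf c}$, put $P=\sum_nw_n\hat c_n$ and $Q=\sum_n\hat c_n^2$. If $P>0$, its best scale is $P/Q$ and its loss is $\|\mathbf w\|^2-P^2/Q$. If no assignment has $P>0$, the infimum of (1) is $\|\mathbf w\|^2$, and we call the instance *trivial*.

Write $t=1/\alpha$ and regard $t$ as time. For $1\le k<K$ define

$$m_k=\tfrac12(c_k+c_{k+1}),\qquad d_k=c_{k+1}-c_k,\qquad q_k=2|m_k|d_k=|c_{k+1}^2-c_k^2|.$$

At time $t$ it is optimal to round each $tw_n$ to a nearest entry. Start from such a rounding for $t$ just above $0$. A *crossing* is a pair $(n,k)$ with $w_nm_k>0$. It occurs at time $m_k/w_n$, when $tw_n$ passes $m_k$. It increases $P$ by $|w_n|d_k$, and it increases $Q$ by its *weight* $q_k>0$.

The crossings with a given $k$ form *column* $k$. We order all crossings by time, then by column, then by their place in the sorted data, outermost first. Each column is thus already sorted.

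A *state* is the assignment obtained after a prefix of this order. A *position* $\pi$ is a state together with a time $t>0$ lying weakly between the times of its last crossing and of the next one. The state is then a nearest rounding at time $t$. We write $\pi\preceq\pi'$ if both the prefixes and the times are in this order, and we set

$$G(\pi)=tP-Q=\sum_n\hat c_n(tw_n-\hat c_n). \tag{2}$$

In a nontrivial instance, let $\alpha^*$ be optimal and take a position $\pi^*$ with time $1/\alpha^*$. Its state is an optimal assignment, and $\alpha^*$ is the best scale for that state. Hence $G(\pi^*)=0$.

### 3.2. Ranges that can contain the optimum

Let $\pi\preceq\pi'$ have values $(t,P,Q)$ and $(t',P',Q')$. We say that the pair *passes* if

$$tP\le Q'\qquad\text{and}\qquad t'P'\ge Q. \tag{3}$$

**Lemma 3.1.** *If $\pi_0\preceq\pi\preceq\pi'\preceq\pi_0'$ and $(\pi,\pi')$ passes, then $(\pi_0,\pi_0')$ passes. In particular, every pair enclosing $\pi^*$ passes.*

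*Proof.* We have $t_0P_0\le\max(0,tP)\le Q'\le Q_0'$. Also $P'\ge0$ by (3), so $t_0'P_0'\ge t'P'\ge Q\ge Q_0$. Finally, $(\pi^*,\pi^*)$ passes. □

Consider positions $\pi_0\preceq\pi_1\preceq\cdots\preceq\pi_r$. Put $G_i=G(\pi_i)$, and let $W_i=Q_i-Q_{i-1}$ be the total weight of the crossings in step $i$. Call step $i$ *close* if $W_i>0$ and $\min(|G_{i-1}|,|G_i|)\le W_i$.

**Lemma 3.2.** *The number of passing steps with $W_i>0$ is at most one plus twice the number of close steps.*

*Proof.* Condition (3) reads $G_{i-1}\le W_i$ and $G_i\ge-W_i$. A passing step with $W_i>0$ that is not close therefore has $G_{i-1}<0<G_i$. Between any two such steps there is a step $l$ with $G_{l-1}>0\ge G_l$. There $P_{l-1}>0$, so $G_l\ge G_{l-1}-W_l$. Hence $0<G_{l-1}\le W_l$, and step $l$ is close. □

### 3.3. Independent datapoints

For i.i.d. data, (2) is a sum of independent terms, so it should rarely be near zero. The difficulty is that at some scales the terms may be almost deterministic. We show that few crossings occur near those scales.

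Let $w(u)$ be the quantile function of the distribution. We generate the data by sorting $w(U_1),\dots,w(U_N)$, where the $U_n$ are independent and uniform on $(0,1)$. The *potential crossings* are the pairs $(u,k)$ with $w(u)m_k>0$, ordered as in sec. 3.1 with $u$ in place of $n$. Let $\nu$ be the measure on these pairs that is Lebesgue measure in each column. Its total mass is $V\le K$. We assume $V>0$, since otherwise there are almost surely no crossings.

For $0<x<V$, let $t_x=\inf\{t:\nu(\text{time}\le t)\ge x\}$. Let $B_x$ contain all potential crossings earlier than $t_x$, together with an initial part of those at time $t_x$, chosen so that $\nu(B_x)=x$. This is possible because $\nu$ has no atoms, even if the data distribution does. We call $x$ a *cut*.

Cuts do not depend on the sample. Each cut determines a position of the sample, and these positions increase with $x$. Let $c_x(u)$ be the entry that the point $u$ reaches after its crossings in $B_x$. Then

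$$G(x)=\sum_{n=1}^N\varphi_x(U_n),\qquad \varphi_x(u)=c_x(u)\bigl(t_xw(u)-c_x(u)\bigr).$$

Next we partition the columns with $m_k\ne0$ into $g$ *groups*. For a general codebook, each column is its own group, so $g\le K$.

Put $d=\min_kd_k$ and $c_{\max}=\max_k|c_k|$. Call a codebook *evenly spread* if $c_{\max}=O(Kd)$, as holds for INT-$b$. For such a codebook, the column with $c_k<0<c_{k+1}$, if there is one, stays alone. We group the other columns by the sign of $m_k$ and by $\lfloor\log_2q_k\rfloor$. Their weights lie in $[d^2,c_{\max}^2]$, so $g=O(\log K)$.

For a group $\Gamma$ with smallest weight $q$, define

$$p_\Gamma(x)=1-\sup_y\Pr\bigl(y\le\varphi_x(U)\le y+q/16\bigr).$$

The *$\Gamma$-mass* of an interval $[x,x']$ is the $\nu$-measure of the part of $B_{x'}\setminus B_x$ in the columns of $\Gamma$. Put $R=K\log(2K)$.

**Lemma 3.3.** *Let $p>0$, and let $X$ be a finite set of cuts with $p_\Gamma(x)<p$. Then $X$ can be covered by $O(R)$ intervals, each of $\Gamma$-mass at most $p$.*

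*Proof.* By symmetry, assume that the midpoints of $\Gamma$ are positive. Set $\varepsilon=d_k/(8c_{k+1})$ if $\Gamma=\{k\}$, and $\varepsilon=d/(4c_{\max})$ otherwise. In both cases $\varepsilon m_k\le d_k/4$ for all $k\in\Gamma$. A *window* is a time interval $[\tau,(1+\varepsilon)\tau]$.

*Step 1: two intervals cover the cuts of $X$ whose times lie in one window.* Let $t_x$ lie in the window, and let $(u,k)$ with $k\in\Gamma$ have its time there too. Then $z=t_xw(u)$ satisfies $|z-m_k|\le\varepsilon m_k\le d_k/4$. It follows that $u$ has only one such crossing. It also follows that $c_x(u)=c_{k+1}$ if $(u,k)\in B_x$, and $c_x(u)=c_k$ if not. Let $\beta_-(x)$ and $\beta_+(x)$ be the probabilities of these two kinds of points.

The values of $\varphi_x$ on the two kinds differ by more than $q/16$:

- If $\Gamma=\{k\}$, the difference at $z=m_k$ is $(c_k+c_{k+1})d_k/2=q/2$. Since $|c_k|<c_{k+1}$, varying the two values of $z$ changes it by at most $2c_{k+1}\varepsilon m_k=q/8$.
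- Otherwise $c_k\ge0$ throughout $\Gamma$. The second kind has $\varphi_x\ge0$, while the first has $\varphi_x\le-c_{k+1}d_k/4\le-q/8$.

Therefore $\min(\beta_-(x),\beta_+(x))\le p_\Gamma(x)$. For cuts $x<x'$ with times in the window, the $\Gamma$-mass of $[x,x']$ is at most $\beta_-(x')$ and at most $\beta_+(x)$. So one interval covers the cuts of $X$ with $\beta_-<p$, and another covers those with $\beta_+<p$.

*Step 2: few windows matter.* Let $x_0=\max X$. On a set of points of probability greater than $1-p$, the function $\varphi_{x_0}$ lies in one interval of length $q/16$. Call these points *typical*. We claim that their $\Gamma$-crossings in $B_{x_0}$ have times in $O(R)$ windows. Such a crossing $(u,k)$ has time $t_{x_0}m_k/z$, where $z=t_{x_0}w(u)\ge m_k$.

If $\Gamma=\{k\}$, the point is assigned to an entry $c\ge c_{k+1}$. For each such $c$, being typical confines $z$ to an interval of length $q/(16c)\le\varepsilon m_k$. This gives one window per entry.

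Otherwise the codebook is evenly spread, and $m_k\in[d/2,c_K]$. Either $z\in[d/2,c_K]$, or $z>c_K$ lies in a fixed interval of length $q/(16c_K)\le c_K$. The times thus lie in two ranges whose endpoints have ratio $O(K^2)$. Since $\varepsilon=\Omega(1/K)$, these ranges are covered by $O(R)$ windows.

*Step 3: the remaining cuts.* Apply Step 1 to each of these windows. Their complement consists of $O(R)$ time intervals. If two cuts of $X$ have times in the same one, every $\Gamma$-crossing between them belongs to an atypical point. All $\Gamma$-crossings of atypical points together have mass at most $|\Gamma|p$. A greedy cover of the remaining cuts therefore uses $O(R)+|\Gamma|=O(R)$ intervals. □

At *level* $j\ge0$, divide $[0,V]$ into $2^j$ equal *cells*. A cell passes if the positions at its two ends pass. The first and last cells pass by convention. A cell is *active* if it passes and contains more than $K$ crossings of the sample.

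**Lemma 3.4.** *For $K\le N$, the expected number of active cells, over all levels, is $\tilde O(K\sqrt{gN})$.*

*Proof.* We use the Kolmogorov–Rogozin inequality [10] in the following form. Suppose that $Y_1,\dots,Y_r$ are i.i.d. and that each closed interval of length $\ell$ contains $Y_1$ with probability at most $1-p$. Then each such interval contains $\sum_iY_i$ with probability at most $C/\sqrt{rp}$, where $C$ is an absolute constant.

Fix a level, and let $I=[x,x']$ be a cell other than the first or last. If $I$ is close, then

$$\sum_{(n,k)\text{ in }I}\left[\min\Bigl(1,\frac{q_k}{|G(x)|}\Bigr)+\min\Bigl(1,\frac{q_k}{|G(x')|}\Bigr)\right]\ge1. \tag{4}$$

Fix a group $\Gamma$ with smallest weight $q$. Let $v_I$ be the $\Gamma$-mass of $I$, and put

$$p_I=\max\bigl(1/N,\ \min(p_\Gamma(x),p_\Gamma(x'))\bigr).$$

Condition on a single $U_n$. The other $N-1$ terms of $G(x)$ remain i.i.d., so $G(x)$ lies in any given interval of length $q/16$ with probability $O(1/\sqrt{Np_I})$. Sum over the $2N$ consecutive such intervals nearest to zero. Outside them, $q_k/|G(x)|\le32/N$ because $q_k\le2q$. This gives

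$$\mathbb E\bigl[\min(1,q_k/|G(x)|)\mid U_n\bigr]=O\bigl(\log N/\sqrt{Np_I}\bigr)\qquad(k\in\Gamma),$$

and the same holds at $x'$. Whether $(U_n,k)$ lies in $I$ depends only on $U_n$. Taking expectations in (4), we find that $\Pr(I\text{ is close})$ is at most the sum over groups of

$$\min\Bigl(1,\ O\bigl(v_I\sqrt{N/p_I}\,\log N\bigr)\Bigr). \tag{5}$$

To sum (5) over $I$, consider the cells with $p/2\le p_I<p$, for each of $O(\log N)$ dyadic values of $p$. Each such cell has an end with $p_\Gamma<p$. Cover these ends by $O(R)$ intervals using Lemma 3.3.

At most two cells meet a given interval without being contained in it, so cells of this kind contribute $O(R)$. The other cells have total $\Gamma$-mass at most

$$\min\bigl(|\Gamma|,O(Rp)\bigr)=O\bigl(\sqrt{|\Gamma|Rp}\bigr),$$

so they contribute $O(\sqrt{N|\Gamma|R}\,\log N)$.

By Cauchy–Schwarz, $\sum_\Gamma\sqrt{|\Gamma|}\le\sqrt{gK}$. The expected number of close cells at this level is therefore $\tilde O(gK+K\sqrt{gN})=\tilde O(K\sqrt{gN})$. By Lemma 3.2, the same bound holds for the active cells.

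It remains to bound the deep levels. An active cell contains crossings of two different datapoints. For a cell of level $j$, this has probability at most $(NV2^{-j})^2$. The levels with $j>2\log_2(NK)$ thus contribute $O(1)$ in total. □

## 4. Optimal algorithm

A *node* is the set of crossings strictly between two crossings $e$ and $e'$. Its left position is the state just after $e$, at the time of $e$. Its right position is the state just before $e'$, at the time of $e'$. We add sentinels $\pm\infty$ at the two ends of the order, and any node with a sentinel end passes by convention.

**Algorithm 1.** Exact quantization with pruning.

```
function SEARCH(e, e')
    if the node (e, e') fails test (3) then return
    if the node contains at most K crossings then
        sort them and visit all states from its left to its right position
        among the states with P > 0, keep the largest P²/Q seen so far
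    else
        take the median crossing of each nonempty column of the node
        f ← weighted median of these, weighted by column size in the node
        SEARCH(e, f); SEARCH(f, e')

function QUANTIZE(w, C)
    compute the prefix sums of w
    SEARCH(−∞, +∞)
    if no state was kept then report a trivial instance
    else return α = P/Q of the kept state and a nearest rounding of w/α
```

**Implementation details and runtime.** A node stores one index range per column. From these ranges and the prefix sums, test (3) takes $O(K)$ time. The pivot $f$ also takes $O(K)$ time, by weighted selection.

If the node has $r>K$ crossings, locating $f$ in every column by binary search takes $O(K\log(2r/K))$ time, by concavity of the logarithm. The columns whose median is at least $f$ hold at least $r/2$ crossings, and at least half of those crossings are at least $f$. The same is true on the other side. Each child therefore has at most $3r/4$ crossings, and the depth is $O(\log(2N))$.

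A leaf costs $O(K\log K)$. The prefix sums and the final rounding cost $O(N+K)$.

**Theorem 4.1.** *Algorithm 1 solves (1) exactly on every input, in $O(NK\log K)$ time. If the data are a sorted i.i.d. sample from any distribution on $\mathbb R$, then for every codebook its expected runtime is*

$$O(N)+\tilde O\bigl(K^{5/2}\sqrt N\bigr),$$

*with constants independent of the codebook and the distribution. For evenly spread codebooks, the expected runtime is $O(N)+\tilde O(K^2\sqrt N)$.*

*Proof.* Every state of a split node belongs to one of its children. By Lemma 3.1, no node containing the state of $\pi^*$ is discarded, so this state is visited. Every visited state is a feasible assignment. The output is therefore optimal.

For the worst case, consider the split nodes with size in $(K(4/3)^j,K(4/3)^{j+1}]$. They are disjoint, so there are at most $N(3/4)^j$ of them, and each costs $O(K(j+1))$. Splitting thus takes $O(NK)$ time in total, and the $O(N)$ leaves take $O(NK\log K)$. This bound also implies the expected bounds when $K>N$.

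Now let the data be i.i.d., with $K\le N$. For the analysis only, start from $[0,V]$ and bisect active cells until all remaining cells are inactive. Let $Z$ be the number of cuts used. Lemma 3.4 gives $\mathbb EZ=\tilde O(K\sqrt{gN})$. Place the sentinels in the first and last remaining cells.

Suppose that the algorithm splits the node $(e,e')$. Then $e$ and $e'$ cannot lie in the same remaining cell. Such a cell would contain more than $K$ crossings and would pass, by Lemma 3.1 or by convention, so it would be active. Hence one of the $Z$ cuts separates $e$ from $e'$.

A cut separates the ends of at most one node at each depth. So $O(Z\log N)$ nodes are split, and every visited node costs $O(K\log N)$. The expected total is $O(N)+\tilde O(K^2\sqrt{gN})$. Substituting $g\le K$ or $g=O(\log K)$ gives the two bounds. □

The general bound is $O(N+K^5\,\mathrm{polylog}\,K)$. For $N\le K^{10}$ this follows from the AM–GM inequality, and for larger $N$ the second term is $O(N)$.

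The search is unchanged when the data are multiplied by a positive number. A uniformly random rotation of a nonzero vector is distributed as a positive multiple of an i.i.d. Gaussian vector. The expected bounds therefore also hold for every such vector after it is randomly rotated, as in [3], and sorted.

### 4.1. Improving the worst case for floating-point codebooks

A *floating-point codebook* is symmetric and contains $0$. Its positive entries are the numbers $s2^j$ with $0\le j<E$, where $s$ ranges over $M$ mantissa values in $[1,2)$ that include $1$. It may also have up to $M$ subnormal entries in $[2^{-M},1)$. Thus $K=\Theta(ME)$, and the powers-of-two codebook has $M=1$.

Doubling the scale leaves the quantized value of a point unchanged unless that point lies near or beyond an end of the range. We use this to share work between octaves.

**Theorem 4.2.** *For a floating-point codebook with $K\le N$ and arbitrary sorted data, problem (1) can be solved deterministically in $O(NM\log^2K)$ time.*

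*Proof.* Sort the magnitudes by merging the two signs, and normalize so that $\max_n|w_n|=1$. (Zero data are trivial.) At the optimal time $t$, some point has a nonzero entry, so $t\ge2^{-M-1}$. Assigning a nonzero entry only to the largest point achieves $P^2/Q=1$. Hence the optimum has $Q/t^2=P^2/Q\ge1$, and $t\le2^E\sqrt N$.

Write $t=\theta2^i$ with $\theta\in[1,2]$. Only $J=O(K+\log N)$ integers $i$ are needed. The loss at time $t$ is

$$\|\mathbf w\|^2-\theta^{-2}\sum_nh_{n,i}(\theta),\qquad h_{n,i}(\theta)=\max_{c\in2^{-i}\mathcal C}\bigl(2\theta|w_n|c-c^2\bigr).$$

These functions are convex and piecewise linear. For two such functions with $a$ and $b$ pieces, the sum and the maximum each have at most $a+b$ pieces and take $O(a+b)$ time to compute.

Call $n$ *regular at $i$* if $1\le2^i|w_n|<2^{E-2}$. In that case $t|w_n|\in[1,2^{E-1}]$, where $\mathcal C$ agrees with the set $\{s2^j:j\in\mathbb Z\}$. This set is invariant under doubling, so $h_{n,i}$ is the same for every $i$ at which $n$ is regular.

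A linear scan groups the points that are ever regular into *classes* with equal binary exponent. Each class is regular on an interval of at most $E$ values of $i$. Its summed function is obtained by merging $O(M)$ sorted lists of breakpoints. Together, the class functions have $O(NM)$ pieces and cost $O(NM\log K)$ time.

A point that is irregular at $i$ has $t|w_n|<2$ or $t|w_n|\ge2^{E-2}$, and these ranges contain only $O(M)$ midpoints. Let $H_i$ be the sum of $h_{n,i}$ over the irregular points. Each pair of a point and a midpoint gives a breakpoint for at most two values of $i$, so the $H_i$ have $O(NM+J)$ pieces in total. We build each $H_i$ from $O(M)$ binary searches, the prefix sums and a heap merge. Since $K\le N$, the total cost is $O(JM\log N+NM\log K)=O(NM\log K)$.

Divide the values of $i$ into blocks of at most $E$ consecutive values, all but the last of full length, and build a balanced binary tree on each block. The interval of a class is a disjoint union of the leaf sets of $O(\log K)$ subtrees. Attach the class function to their roots. A tree node receives $O(E)$ functions, which we add in $O(\log K)$ rounds of pairwise merging.

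Now process each tree upwards. At leaf $i$, add $H_i$ to the attached sum. At an inner node, add the maximum of the children's functions to the attached sum. The root then holds $\max_i\sum_nh_{n,i}$ over its block, and we label each piece with an $i$ that attains it.

Each level of the forest has $O(NM\log K)$ pieces, and there are $O(\log K)$ levels. Finally, on each piece of a root the loss is a quadratic in $1/\theta$, which we minimize in constant time. □

## 5. Arbitrary data and arbitrary codebooks

Orthogonal Vectors asks whether two sets $A,B\subseteq\{0,1\}^D$ contain $x\in A$ and $y\in B$ with $\langle x,y\rangle=0$. The associated hypothesis is that for $|A|=|B|=r$, no algorithm runs in time $r^{2-\Omega(1)}\mathrm{poly}(D)$. It is implied by the Strong Exponential Time Hypothesis [14], which has recently been reported refuted (see [15]). To our knowledge, the Orthogonal Vectors hypothesis remains open. The following reduction is unconditional.

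**Theorem 5.1.** *Orthogonal Vectors reduces in near-linear time to one instance of (1) with $N=4|A|(D+3)$, $K=4|B|(D+2)$ and polynomially bounded integer inputs. Consequently, a worst-case runtime of $O(NK^{1-\delta}+K^cN^{1-\delta})$ for (1), with constants $0<\delta<1\le c$, would refute the Orthogonal Vectors hypothesis.*

*Proof.* We first build an instance in which the codebook is translated, and then simulate translation by scaling.

*Construction.* Put $\tilde x=(\mathbf 1-2x,\,1)$ and $\tilde y=(y,\,2D-\|y\|_1)$. Then $\langle\tilde x,\tilde y\rangle=2D-2\langle x,y\rangle\in[0,2D]$. List $B$ as $y_0,\dots,y_{L-1}$ with $L=2|B|$, writing each vector twice in a row.

Form an array $e_0,\dots,e_{K-1}$ from $2D+4$ blocks of length $L$. The first and last blocks are zero. For each of the $D+1$ coordinates $l$ and each sign $\sigma$, the block $(l,\sigma)$ has $\sigma\tilde y_s[l]$ in place $s$.

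There are $H=4|A|$ *phases*, numbered $p=1,\dots,H$. Each $x\in A$ receives four consecutive phases, labelled $\tilde x,-\tilde x,-\tilde x,\tilde x$. A phase $p$ with label $v$ contributes the $D+3$ numbers $o+p/H$, where $o$ runs over the starting indices of the two zero blocks and of the blocks $(l,v_l)$. For $0\le s<L$, these offsets satisfy $\sum_oe_{o+s}=\langle v,\tilde y_s\rangle$. Let $\xi\in\mathbb R^N$ collect the numbers from all phases.

*The unperturbed problem.* Let $\Pi$ be the projection that subtracts the mean of a vector. Suppose that $z\in\mathbb Z^N$ minimizes $\|\Pi(\xi-z)\|^2$. Every coordinate of $\rho=\Pi(\xi-z)$ has magnitude below $1/2$. Otherwise, changing that coordinate of $z$ by one would not increase the sum of squares about the old mean, and recentering would decrease it.

So $z$ is the rounding of a translate of $\xi$. Writing $o_n$ and $p_n$ for the offset and phase of $\xi_n$, we get

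$$z_n=o_n+s+[p_n>j]\qquad\text{for some }s\in\mathbb Z,\ 1\le j\le H. \tag{6}$$

Put $\eta=1/(2H)$. Under (6), $\rho$ equals $\frac12-\eta$ in phase $j$ and $-\frac12+\eta$ in the cyclically next phase. Elsewhere it increases by $2\eta$ per phase. Hence all vectors (6) attain the same value $\Phi^*=N(1-H^{-2})/12$. Every other $z$ is worse by at least $1/(NH^2)$, because $NH^2\|\Pi(\xi-z)\|^2$ is an integer.

Now restrict $z$ to $\{0,\dots,K-1\}^N$ and write $e_z=(e_{z_n})_n$. In (6), the two zero blocks force $0\le s+[p>j]<L$ for every phase $p$.

The four phases of a vector $x$ contribute zero to $\langle\rho,e_z\rangle$ unless $j$ separates them, because the signs $(+,-,-,+)$ cancel any arithmetic progression. If $j$ is the first, second or third phase of $x$, they contribute respectively

$$(\tfrac12-\eta)a+(\tfrac12+\eta)a',\qquad 2\eta(a'-a),\qquad -(\tfrac12+\eta)a-(\tfrac12-\eta)a',$$

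where $a=\langle\tilde x,\tilde y_s\rangle$ and $a'=\langle\tilde x,\tilde y_{s+1}\rangle$. The maximum of $\langle\rho,e_z\rangle$ over (6) is therefore $2D$ if an orthogonal pair exists, and at most $2D-2$ otherwise.

*Perturbation.* Let $T=N+K$ and $\theta=T^{-7}$, and define

$$\Phi(z)=\|\Pi(\xi-z-\theta e_z)\|^2=\|\rho\|^2-2\theta\langle\rho,e_z\rangle+\theta^2\|\Pi e_z\|^2.$$

Both $\|\rho\|^2$ and $\|e_z\|^2$ are at most $T^3$. Any $z$ not of the form (6) thus has $\Phi(z)\ge\Phi^*+T^{-3}-2\theta T^3\ge\Phi^*$. It follows that $\min\Phi\le\Phi^*-(4D-1)\theta$ if an orthogonal pair exists, and $\min\Phi\ge\Phi^*-(4D-4)\theta$ otherwise.

*From translation to scaling.* Take $\Lambda=T^{12}$, datapoints $\Lambda+\xi_n$, and codebook entries $\Lambda+i+\theta e_i$ for $0\le i<K$. For the assignment $z$, put $\mathbf v=\mathbf w-\hat{\mathbf c}=\xi-z-\theta e_z$, so that $\|\mathbf v\|^2\le T^3$.

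The loss of this assignment at its best scale is $\|\mathbf v\|^2-\langle\mathbf v,\hat{\mathbf c}/\|\hat{\mathbf c}\|\rangle^2$, whereas $\Phi(z)=\|\mathbf v\|^2-\langle\mathbf v,\mathbf 1/\sqrt N\rangle^2$. The two unit vectors differ by at most $2T/\Lambda$. The two values therefore differ by at most $4T^4/\Lambda\le\theta$, and the optimum of (1) distinguishes the two cases. Multiplying all inputs by $HT^7$ makes them integers.

For the consequence, let $|A|=|B|=r$ and split $B$ into parts of size $\lceil r^\gamma\rceil$, where $\gamma=\delta/c$. Solving the resulting instances takes $(r^{2-\gamma\delta}+r^{2-\gamma})\,\mathrm{poly}(D,\log r)$ time. □

## 6. Conclusion

For sorted i.i.d. data, the globally optimal scale can be found in $O(N+\mathrm{poly}(K))$ expected time, whatever the codebook and the distribution. For floating-point codebooks with $K\le N$, the number of exponents enters the worst-case runtime only polylogarithmically. Under the Orthogonal Vectors hypothesis, some restriction on the data or the codebook is necessary for a polynomial gain over $NK$.

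These results are asymptotic, and we have not measured practical runtimes. Two questions remain open: whether the power of $K$ in Theorem 4.1 can be lowered, and whether INT-$b$ admits a polynomial improvement on arbitrary data.
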